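# Stream Sampling for Subadditive Statistics of Key Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream of user events or network packets interleaves the histories of many keys. A typical query asks for the sum, over a segment of the keys, of a function $f$ of each key's history. A weighted sample of $k$ keys answers such queries with "gold standard" variance, but drawing it seems to require state for every key. Small-state samplers are known for functions of the frequency, such as frequency caps.

We show that the frequency can be replaced by the entire ordered history, for every $f$ that is monotone and subadditive under concatenation. Examples include rolling-window caps, peak backlog under signed updates, longest runs, and optimal paging cost. On a stream of length $m$ with $n$ keys, two passes produce an exactly distributed weighted sample while caching $O(k\log m)$ keys in expectation. One pass gives nonnegative unbiased estimates with gold standard variance while caching $O(k\log m\log n)$ keys in expectation. Here a cached key stores a suffix of its history. For polynomially bounded $f$, and given a random hash function, the suffixes can be dropped: an algorithm that tracks $f$ on one key yields a sketch for all keys with $k\cdot\mathrm{polylog}(m)$ times its space.

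We also prove two converses. For local sampling rules, which keep no state for uncached keys, the best overhead of a monotone $f$ equals its gap from subadditivity up to a factor $O(\log m)$, and this factor is sometimes necessary. When keys can be reset, the same gap bounds from below the space of every streaming algorithm.

## 1 Introduction

Service logs and traffic traces arrive as elements $(x,a)$, where $x$ is a *key* and $a$ is a *value*, such as a timestamp, a page, or a signed amount. The values of key $x$, in order of arrival, form its *history* $\sigma_x$. We study queries of the form

$$Q(f,H)=\sum_{x\in H}f(\sigma_x),\tag{1}$$

where the *segment* $H$ is a set of keys that is revealed only at query time.

If the data were grouped by key, we could sample $k$ keys with weights $f(\sigma_x)$. A segment that holds a fraction $q$ of the total would then be estimated with coefficient of variation (CV) about $(qk)^{-1/2}$. Cohen [8] called this the *gold standard*. She showed that for frequency caps, $f(\sigma)=\min\{|\sigma|,T\}$, it can be met up to a constant without grouping. Her framework scores each element on arrival and retains the keys with the lowest scores. She left open which other statistics can be treated, how to support negative updates, and where the limits of the approach lie.

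Later work covered all concave sublinear functions of the frequency [9, 11]. Many quantities of interest, however, are not functions of the frequency:

- **Rolling caps.** The largest number of a user's ad opportunities that can be served with at most $T$ in any 24 hours, or under any other downward-closed rule.
- **Peak backlog.** The largest value reached by a counter with signed updates $w\leftarrow\max\{0,w+a\}$.
- **Longest run** of equal values.
- **Paging cost.** The fewest page faults with which a client's requests can be served from an initially empty cache of a given size.
- **Segmentation size.** The fewest pieces into which a signal can be cut so that each piece stays within a given tolerance.

Each of these functions is *monotone* and *subadditive*: for all histories $u,v,w$,

$$f(v)\le f(uvw),\qquad f(uv)\le f(u)+f(v).\tag{2}$$

The class (2) is closed under sums, maxima, and caps.

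Element scoring cannot handle this class. The histories $(ab)^t$ and $a^tb^t$ consist of the same elements, so they have the same distribution of scores, yet their longest runs are $1$ and $t$. The same obstacle applies to every sketch that ignores order.

### Contributions and Road Map

Our main result is that (2) alone suffices for gold standard sampling, with logarithmic overhead.

In Section 3 we let the score of an element rise as later elements of its key arrive, so that a key can be evicted and admitted again. The core is a rule that gives every element a decaying weight. The weight depends only on that element and its successors, yet the weights of a history always sum to between $f/2$ and $O(\log m)f$ (Theorem 3.1). This yields an exact weighted sample in two passes (Theorem 3.4).

Section 4 gives a 1-pass estimator that is unbiased and nonnegative (Theorem 4.2).

Section 5 replaces stored suffixes by black-box calls to an algorithm that tracks $f$ on a single key (Theorem 5.1). For example, with $O(\log m)$-bit integer values, the total and the heavy hitters of peak backlog, longest run, and segmentation size can be approximated to accuracy $\varepsilon$ in one pass and $\varepsilon^{-2}\mathrm{polylog}(m)$ bits.

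Section 6 shows that subadditivity is the boundary for local sampling rules, and that their logarithmic overhead cannot be removed. For streams with resets it gives a zero-one law that holds against all algorithms.

## 2 Preliminaries

The stream is fixed in advance. It has at most $m\ge16$ elements, where $m$ is known, and at most $n\ge2$ distinct keys from a universe $\mathcal X$. We allow *resets*, which are elements that empty the history of their key. As in [8], we assume perfectly random numbers and hash functions.

Throughout, $f$ is nonnegative and monotone, vanishes on the empty history, and is positive on some history of length at most $m$. Let $F$ be the largest value of $Q(f,\mathcal X)$ over all prefixes of the stream. Without resets, $F$ is the final total. With resets, relative error needs linear space, and $F$ is the benchmark used in [12].

The *subadditive hull* and the *gap* of $f$ are

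$$\bar f(\sigma)=\min_{\sigma=u_1\cdots u_t}\sum_i f(u_i),\qquad \gamma_m(f)=\sup_{|\sigma|\le m,\ f(\sigma)>0}\frac{f(\sigma)}{\bar f(\sigma)}.$$

The hull is subadditive, is at most $f$, and agrees with $f$ on single values. It is also monotone, because a factorization of $uvw$ restricts to one of $v$ that costs no more. A subadditive $f$ has $\bar f=f$ and gap $1$.

A *ppswor sample* with threshold $\tau$ draws independent seeds from $\mathrm{Exp}[f(\sigma_x)]$ and includes the keys whose seed is below $\tau$ [8, 25]. A sampled key of value $f$ receives the estimate $f/(1-e^{-\tau f})$, and other keys receive $0$. This estimate is unbiased, with variance $f^2/(e^{\tau f}-1)\le f/\tau$. Hence, if $\tau$ is independent of the seeds and $\mathsf E[1/\tau]\le F/k$, the sum of the estimates over $H$ satisfies

$$\mathsf{var}[\hat Q(f,H)]\le Q(f,H)\,F/k.\tag{3}$$

This is the gold standard: the CV is at most $(qk)^{-1/2}$, where $q=Q(f,H)/F$.

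We use two Chernoff bounds. If $N$ is Poisson or a sum of independent indicators, with mean $z$, then

$$\Pr[N>2y]\le e^{-y/3}\quad(y\ge z),\qquad \Pr[N\le z/2]\le e^{-z/8}.\tag{4}$$

## 3 Sampling framework

### 3.1 Element weights

Fix a history $\sigma=a_1\cdots a_r$ and write $f[i,j]=f(a_i\cdots a_j)$. We seek a weight $w_i(j)$ for position $i$ at time $j\ge i$ with three properties:

1. It depends only on $a_i\cdots a_j$, since an admitted key has no record of its past.
2. It is nonincreasing in $j$, since a discarded element cannot be recovered.
3. The weights at any time sum to roughly the value of $f$.

For concave functions of the frequency, the marginals $f[i,j]-f[i+1,j]$ have all three properties. Under (2) a marginal can vanish and later return, so we need a different rule. Set

$$A=\lceil10+6\ln m\rceil,\qquad \varphi(z)=\begin{cases}1&z\le4A,\\ 6/z&z>4A.\end{cases}$$

Call $R(i,j)=f[i,j]$ the *reading* of position $i$ at time $j$. Positions with $R(i,i)=0$ have all weights $0$ and are ignored. For the other positions we define the following.

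- The *stage* of $i$ at time $j$ is $\lfloor\log_2R(i,j)\rfloor$. The position has *reached* stage $h$ if its stage is at least $h$.
- The *entry weight* $\mu_h(i)$ is $R(i,i)$ if $i$ has reached stage $h$ at time $i$. It is $w_i(j-1)$ if $i$ first reaches stage $h$ at a time $j>i$, and it is $0$ if this does not happen by time $r$.
- The *load* $z_h(i,j)$ is $2^{-h}\sum\mu_h(i')$, summed over the positions $i'\in(i,j]$ that have reached stage $h$ at time $j$.
- If $i$ is in stage $h$ at time $j$, its weight is

$$w_i(j)=\mu_h(i)\,d_h(i,j),\qquad\text{where } d_h(i,j)=\varphi(z_h(i,j)).\tag{5}$$

Thus a position loses weight when much weight accumulates after it while its own stage stays the same. Property 1 follows by induction on $j-i$. Property 2 holds because loads only grow. Also $\mu_{h+1}\le\mu_h$.

Section 5 needs some slack in this definition. We speak of *relaxed weights* when the readings are nondecreasing in $j$, the discounts $d_h(i,j)$ are nonincreasing in $j$, and for some $1\le\alpha\le m$,

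$$f[i,j]\le R(i,j)\le\alpha f[i,j],\qquad \varphi(z_h(i,j))\le d_h(i,j)\le\varphi(z_h(i,j)/4).\tag{6}$$

The exact weights are a special case with $\alpha=1$. Let $W=\sum_iw_i(r)$. We write $\mu_h(I)=\sum_{i\in I}\mu_h(i)$, and $\bar f(I)$ for the value of $\bar f$ on the part of $\sigma$ in an interval $I$.

**Theorem 3.1.** *For every monotone $f$ and every history of length at most $m$, relaxed weights satisfy*

$$\bar f(\sigma)/2\le W\le40\alpha A\,f(\sigma).$$

The theorem follows from the next lemma, which is proved in Appendix A. Part (b) is the main step. It says that passing through many stages causes only an additive loss.

**Lemma 3.2.** *For relaxed weights and every integer $h$:*

*(a) At any time, the positions in stage $h$ have total weight at most $20A2^h$.*

*(b) For every interval $I\subseteq[1,r]$, we have $\mu_h(I)\ge\bar f(I)-A2^h$.*

*(c) $W\ge\min\{\mu_h([1,r]),\,4A2^h\}$.*

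*Proof of Theorem 3.1.* Every occupied stage has $2^h\le\alpha f(\sigma)$, so summing (a) gives the upper bound. If $\bar f(\sigma)>0$, choose $h$ with $\bar f(\sigma)/4<A2^h\le\bar f(\sigma)/2$ and apply (b) and (c). ∎

### 3.2 Fixed threshold stream sampling

A *family of tokens* gives each element an independent Poisson process of intensity $1$ on $(0,\infty)$. Each point $\xi$ is the *mark* of a token. At time $j$, a token at position $i$ has *score* $\xi/w_i(j)$, and it is *live* at threshold $\tau$ if its score is below $\tau$. Scores never decrease, so only live tokens need to be generated or stored.

> **Algorithm 1: sampling with threshold $\tau$.** On an element $(x,a)$:
> 1. If $x$ is cached, append $a$ to its stored suffix, update the weights by (5), and discard the tokens that are no longer live.
> 2. Generate the tokens of the new element whose marks are below $\tau f(a)$.
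> 3. If $x$ has a live token, cache $x$ with the suffix that starts at its oldest live token. Otherwise, keep nothing for $x$.
>
> On a reset of $x$, delete its suffix and tokens.

A key of total weight $W_x$ has a Poisson number of live tokens, with mean $\tau W_x$. Its lowest score, which we call its *seed*, has distribution $\mathrm{Exp}[W_x]$. The threshold may be lowered at any time by discarding tokens.

### 3.3 Setting the threshold

We choose the threshold with a separate *pilot* family and an integer $K\ge4A$. Start with $\tau_0=\infty$. After element $t$, let $\tau_t$ be the smaller of $\tau_{t-1}$ and the $(K+1)$st lowest pilot score over all keys. At most $K$ pilot tokens remain live. All other families are independent of the pilot and process element $t$ after $\tau_t$ is set.

Let $W(t)$ be the total weight of all keys after element $t$, and let $\tau$ be the final threshold. We read $\tau_tW(t)$ as $0$ when $W(t)=0$.

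**Lemma 3.3.** *For fixed relaxed weights, $\mathsf E[\tau_tW(t)]\le K+1$ and $\mathsf E[1/\tau]\le240\alpha AF/K$. With probability $1-O(1/m)$, we have $\tau_tW(t)\le2K$ for all $t$, and $1/\tau\le80\alpha AF/K$.*

*Proof.* When $W(t)>0$, the pilot scores form a Poisson process of intensity $W(t)$. The $(K+1)$st lowest is $\Gamma_t/W(t)$, where $\Gamma_t$ is a sum of $K+1$ independent $\mathrm{Exp}[1]$ variables. Therefore $\tau_tW(t)\le\Gamma_t$, and Theorem 3.1 gives $1/\tau\le40\alpha AF\max_t\Gamma_t^{-1}$.

For $p=\lceil\ln m\rceil\le K/2$, we have $\mathsf E[\Gamma_t^{-p}]=(K-p)!/K!\le(2/K)^p$. Hence

$$\mathsf E\big[\max_t\Gamma_t^{-1}\big]\le\Big(\sum_t\mathsf E[\Gamma_t^{-p}]\Big)^{1/p}\le\frac{2e}{K}<\frac6K.$$

By (4) and a union bound, all $\Gamma_t$ lie in $[K/2,2K]$ with probability $1-O(1/m)$. ∎

### 3.4 2-pass scheme

**Theorem 3.4.** *Let $f$ be monotone with finite gap $\gamma=\gamma_m(f)$, and let $k\ge1$. Two passes suffice to draw an exact ppswor sample by $f$, with a threshold $\tau'$ that is independent of the seeds and has $\mathsf E[1/\tau']\le F/k$. In particular, (3) holds. At any time, the expected number of cached keys is $O(\gamma k\log m)$.*

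*Proof.* Take $K=\lceil480\gamma Ak\rceil$. In the first pass, run Algorithm 1 with the thresholds $\tau_t$. By Lemma 3.3, at most $2K+1$ keys are cached in expectation, including those of the pilot.

In the second pass, collect the histories of the cached keys and compute $f(\sigma_x)$ and $W_x$. The rescaled seeds $\mathrm{seed}(x)\,W_x/f(\sigma_x)$ are independent, with distributions $\mathrm{Exp}[f(\sigma_x)]$. Theorem 3.1 gives $W_x/f(\sigma_x)\ge1/(2\gamma)$. So every key whose rescaled seed is below $\tau'=\tau/(2\gamma)$ is cached, and we output exactly these keys. Lemma 3.3 gives $\mathsf E[1/\tau']\le F/k$. ∎

## 4 Sampling and estimation in one pass

In one pass we see only a suffix of a sampled history, so we know neither its value nor its inclusion probability. We first bound the value of the missed prefix and then correct for it.

### 4.1 Holding families

For each integer $h$, let $\theta_h=A2^h$. *Holding family $h$* is an independent family of tokens, run at the fixed threshold $1/\theta_h$ with one change. When position $i$ reaches stage $h$, its tokens with marks below $\mu_h(i)/\theta_h$ become *permanent*: rising scores no longer remove them.

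For a history $\sigma$, let $D_h$ be the value of $\bar f$ on the prefix that precedes the oldest permanent token of family $h$. If there is no such token, let $D_h=\bar f(\sigma)$.

**Lemma 4.1.** *For fixed relaxed weights:*

*(a) $\Pr[D_h>y]\le e^{1-y/\theta_h}$ for all $y\ge0$, and $\mathsf E[D_h^2]\le5\theta_h^2$.*

*(b) The key has a live or permanent token of family $h$ with probability at most $2W/\theta_h$.*

*Proof.* (a) We may assume that $\bar f(\sigma)>y$. Let $I$ be the shortest prefix with $\bar f(I)>y$. If $D_h>y$, then $I$ has no permanent token. This has probability $e^{-\mu_h(I)/\theta_h}$, which is at most $e^{1-y/\theta_h}$ by Lemma 3.2(b). Integrating $2y\min\{1,e^{1-y/\theta_h}\}$ over $y\ge0$ gives $5\theta_h^2$.

(b) A live token exists with probability at most $W/\theta_h$. A permanent token exists with probability at most $\min\{1,\mu_h([1,r])/\theta_h\}$, which is at most $W/\theta_h$ by Lemma 3.2(c). ∎

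### 4.2 1-pass estimator

Hash each key to a uniform $u_x\in(0,1]$ and let $J_x=\lfloor\log_2(1/u_x)\rfloor$, so that $\Pr[J_x\ge j]=2^{-j}$.

> **Algorithm 2: 1-pass sampling.** Run the pilot, and let $h^*$ be the least $h$ with $\theta_h\ge1/\tau_t$. For key $x$, run the holding families $h\ge h^*-J_x$. Cache a key while it has a live or permanent token in the pilot or in one of these families, and store its suffix from the oldest such token. A reset deletes all tokens of its key.

Since $h^*$ only grows, every family that is needed at the end has been run from the start. Only finitely many tokens are generated, because the thresholds $1/\theta_h$ decrease geometrically.

For a key $x$, let $e_h$ be the value of $f$ on the suffix that starts at the oldest permanent token of family $h$, or $0$ if there is none. Let $c_h=\max_{h'\ge h}e_{h'}$. The estimate for $x$ is

$$\hat f_x=c_{h^*}+\sum_{j=1}^{J_x}2^j\,(c_{h^*-j}-c_{h^*-j+1}).\tag{7}$$

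It is $0$ for uncached keys. We set $\hat Q(f,H)=\sum_{x\in H}\hat f_x$.

**Theorem 4.2.** *Let $f$ be monotone and subadditive, and let $k\ge1$. For a suitable $K=O(k\log m)$, the estimator (7) is nonnegative and unbiased, and satisfies (3) for every segment. At any time, Algorithm 2 caches $O(k\log m\log n)$ keys in expectation.*

*Proof.* Condition on the pilot, fix a key, and write $f=f(\sigma_x)$. For the analysis we consider all families, including those that are not run. By (2), we have $f-D_h\le c_h\le f$. So by Lemma 4.1(a), $c_h$ increases to $f$ almost surely as $h\to-\infty$.

The increments $\delta_j=c_{h^*-j}-c_{h^*-j+1}$ are nonnegative and independent of $J_x$. Thus $\hat f_x\ge0$ and $\mathsf E[\hat f_x]=\mathsf E[c_{h^*}+\sum_j\delta_j]=f$. Moreover,

$$\hat f_x-f=\sum_{j\ge1}\big(2^j\mathbf 1[J_x\ge j]-1\big)\delta_j.$$

Since $\delta_j\le\min\{f,D_{h^*-j+1}\}$, we have $\|\delta_j\|_2\le\min\{f,B2^{-j}\}$ with $B=2\sqrt5\,\theta_{h^*}$. Minkowski's inequality gives

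$$\sqrt{\mathsf{var}[\hat f_x]}\le\sum_{j\ge1}2^{j/2}\min\{f,B2^{-j}\}\le7\sqrt{Bf}.\tag{8}$$

For the last step, split the sum at $2^j=B/f$. Each part is a geometric series with ratio $2^{-1/2}$ and largest term at most $\sqrt{Bf}$.

As $\theta_{h^*}<2/\tau$, the conditional variance is at most $440f/\tau$. Given the pilot, the estimates of different keys are independent. By Lemma 3.3, $K=\lceil440\cdot240\,Ak\rceil$ yields (3).

It remains to count cached keys at time $t$. Put $y_x=\tau_tW_x$. By Lemma 4.1(b), given the pilot and $J_x$, the holding families cache $x$ with probability at most $\min\{1,4\cdot2^{J_x}y_x\}$. Averaging over $J_x$ gives at most

$$\sum_{j\ge0}\min\{2^{-j},4y_x\}=O(\psi(y_x)),\qquad \psi(y)=y\ln(e+1/y).\tag{9}$$

The function $\psi$ is concave and increasing, and $\mathsf E[\sum_xy_x]\le K+1$. By Jensen's inequality, the expected number of cached keys is at most $K+O(n\,\psi((K+1)/n))=O(K\log n)$. ∎

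## 5 Sampling with small per-key state

A stored suffix can be long. We now show that it is enough to be able to track $f$ on one key.

An *$\alpha$-evaluator* is a one-pass algorithm for a single history of length at most $m$. After each value it reports an $O(\log m)$-bit number. With probability at least $1-m^{-3}$, all reports lie between $f$ and $\alpha f$ of the prefix read so far.

We call $f$ *polynomially bounded* if its values on histories of length at most $m$ lie in $\{0\}\cup[1,m^c]$ for a constant $c$. Whenever we count bits, keys have $O(\log m)$ bits and the hash function is not charged.

**Theorem 5.1.** *Let $f$ be monotone, subadditive, and polynomially bounded, with an $\alpha$-evaluator that uses $s$ bits. Let $1\le\alpha,k\le m$. There is a one-pass sketch that, with probability $1-O(1/m)$, uses*

$$O\big(\alpha k\,(s+\log^2m)\log^5m\big)$$

*bits throughout. With probability $1-O(1/m)$ over its randomness other than the hash function, both of the following hold.*

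*(a) For every segment $H$, its estimate has mean in $[Q(f,H)/\alpha,\ Q(f,H)]$ and variance at most $Q(f,H)F/k$ over the hash function.*

*(b) It reports every key with $f(\sigma_x)>F/k$. Each reported key comes with a value in $[(f(\sigma_x)-F/k)/\alpha,\ f(\sigma_x)]$.*

In particular, $\alpha=1+\varepsilon$ and $k=O(\varepsilon^{-2})$ give error $O(\varepsilon F)$ with constant probability.

The proof is in Appendix B. Each token carries its own evaluator, which supplies its readings. The loads are harder, since they involve all later positions. We estimate the loads of stage $h$ by counting the tokens of an auxiliary family that survive to that stage. These counts are accurate only up to a constant factor, but the errors do not compound across stages, because (6) refers to the loads of the process that is actually run.

## 6 The boundary of the approach

### 6.1 Local rules

A *local rule* processes the history of one key and decides after each value whether the key is cached. It may use fresh coins and randomness fixed in advance, such as hash functions. While the key is cached, the rule may remember everything since its admission. While the key is not cached, the rule has no state and no clock. Fixed threshold versions of sample and hold [16, 17], element scoring [8], and Algorithm 1 are all local rules.

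The *overhead* $\pi_m(f)$ is the infimum of all $\pi$ such that, for each $\tau>0$, some local rule satisfies

$$1-e^{-\tau f(\sigma)}\le\Pr[\text{cached after }\sigma]\le\pi\tau f(\sigma)\qquad\text{for all }|\sigma|\le m.\tag{10}$$

The left side is the ppswor inclusion probability. The right side bounds the expected cache size by $\pi\tau F$.

**Theorem 6.1.** *Every monotone $f$ satisfies $\gamma_m(f)\le\pi_m(f)\le80A\,\gamma_m(f)$.*

*Proof.* For the upper bound, run Algorithm 1 with threshold $2\gamma_m(f)\tau$ and apply Theorem 3.1.

For the lower bound, let $\sigma=u_1\cdots u_t$ and condition on the randomness fixed in advance. If the key is cached after $\sigma$, there is a first $i$ such that it is cached after $u_1\cdots u_i$. The rule then began $u_i$ with no state. Consequently,

$$\Pr[\text{cached after }\sigma]\le\sum_i\Pr[\text{cached after }u_i].$$

Remove the conditioning. By (10), $1-e^{-\tau f(\sigma)}\le\pi\tau\bar f(\sigma)$. Now let $\tau\to0$. ∎

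The logarithmic factor is necessary, as we show in Appendix C.

**Theorem 6.2.** *Over an alphabet of size $m^2$, let $f_0(\sigma)$ be the fewest pieces into which $\sigma$ can be cut so that no piece repeats a value. Then $f_0$ is monotone and subadditive, and $\pi_m(f_0)=\Theta(\log m)$.*

### 6.2 Arbitrary algorithms

Without resets, a linear sketch can beat the gap, as it does for the second frequency moment [1]. With resets, no algorithm can. The proof is in Appendix D.

**Theorem 6.3.** *Let $f$ be monotone, and let $1\le\gamma\le m$ with $\gamma<\gamma_m(f)$. Suppose that a $p$-pass algorithm estimates $Q(f,\mathcal X)$ within $F/5$, with probability $2/3$, on all streams with resets of length at most $2m^3$ over $m^3$ keys. Then it uses $\Omega(\gamma/p)$ bits.*

**Corollary 6.4 (zero-one law).** *Let $f$ be monotone and polynomially bounded, with $(1+\varepsilon)$-evaluators that use $\mathrm{poly}(\varepsilon^{-1}\log m)$ bits. On streams with resets, $Q(f,\mathcal X)$ can be estimated within $\varepsilon F$ with probability $2/3$, using $O(1)$ passes and $\mathrm{poly}(\varepsilon^{-1}\log m)$ bits, if and only if $\gamma_m(f)\le\mathrm{polylog}(m)$. In that case two passes suffice, and one pass suffices if $f$ is subadditive.*

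Necessity follows from Theorem 6.3. Sufficiency is proved at the end of Appendix B.

## 7 Related Work

Sample and hold is due to Gibbons and Matias [17] and Estan and Varghese [16]. Our query model, benchmark, and 2-pass scheme follow Cohen [8]. Later samplers treat concave functions [11], Bernstein functions [23], functions with bounded increments [19], and moments up to the second [14]. All of these concern a scalar frequency, as does the zero-one law of Braverman and Ostrovsky [5].

Clipped updates and resets of a scalar frequency are studied in [10, 12, 21]. The moment sketches of [21] do not conflict with Theorem 6.3. They are calibrated against the stream with its resets ignored, whose moment can far exceed $F$.

The closest work on richer per-key data hashes keys into buckets and evaluates $f$ on each merged bucket. This works for distinct counts [15] and for norms [2]. Liu et al. [22] use it to reduce heavy hitters to a single-key algorithm when $f$ adds up across merged keys. The method needs a merge to preserve the value of a heavy key. That fails for runs, backlog, paging, and segmentation, and it is not implied by (2). Krauthgamer and Reitblat [20] study the class (2) for a different problem, sliding windows over a single stream.

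Several of our ingredients have precedents. Telescoping over suffixes comes from [1]. Eviction based on what follows an element appears in [6, 7], and harmonic retention appears in sliding-window sampling [3]. Giving each key a random level of accuracy is precision sampling [2]. The estimator (7) has the dyadic form used in [13, 24]. Appendix D applies the information-theoretic tools of [4, 18]. To our knowledge, the weights (5), Theorem 3.1, and the resulting samplers for the class (2) are new.

### Conclusion

Gold standard estimates do not require a statistic to be a function of the frequency, or to be insensitive to order. Monotonicity and subadditivity are enough, at a logarithmic price in two passes and a polylogarithmic price in one.

Three questions remain open. We do not know whether the factor $\log n$ in Theorem 4.2 is necessary, or whether Theorem 6.2 extends beyond local rules. We also have no characterization for arbitrary algorithms on streams without resets. Our schemes process the elements of each key in order at one site, and we have not optimized their constants or running time.

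## Appendix A: Weight bounds

We prove Lemma 3.2.

**Part (a).** Consider the positions in stage $h$ at a given time. Each has $\mu_h(i)\le R(i,i)<2^{h+1}$. Starting from the latest, assign them consecutive intervals of lengths $2^{-h}\mu_h(i)<2$, beginning at $0$. These intervals lie in $[0,2m]$.

The load of a position is at least the left endpoint of its interval. So for every $y$ in that interval, its discount is at most $\varphi(\max\{0,y-2\}/4)$. The total weight, divided by $2^h$, is therefore at most

$$2+4\int_0^{m/2}\varphi(z)\,dz\le2+4(4A+6\ln m)\le20A.$$

**Part (c).** Suppose that $i$ has reached stage $h$ and that $\mu_h((i,r])\le4A2^h$. Since $\mu_{h'}\le\mu_h$ for $h'\ge h$, all loads of $i$ in stages $h'\ge h$ are at most $4A$. Hence $w_i(r)=\mu_h(i)$. These positions carry either all of $\mu_h([1,r])$ or more than $4A2^h$ of it.

**Part (b).** We use induction on $h$. For all sufficiently small $h$, we have $\mu_h(i)=R(i,i)\ge\bar f[i,i]$ for every $i$, and the claim follows from subadditivity.

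Assume the claim for $h$. Rescale $\bar f$, the readings, and the weights so that $2^h=1$, and write $\mu=\mu_h$ and $\nu=\mu_{h+1}$. We must show that $\nu(I)\ge\bar f(I)-2A$.

*Blocks.* Cut $I$ from left to right into shortest blocks $I_1,\dots,I_b$ with $\bar f(I_l)\ge2$. This leaves a possibly empty remainder of value less than $2$.

Call a position *big* if $\bar f[i,i]\ge2$, and *small* otherwise. A big position is last in its block, and it has $\nu(i)=\mu(i)=R(i,i)\ge\bar f[i,i]$. A block without its last position has value less than $2$. Whether that last position is big or small, it follows that

$$\nu(\text{big positions of }I_l)\ge\bar f(I_l)-4.\tag{11}$$

Let $x_l$ be the $\mu$-mass of the small positions of $I_l$. Each of them has $\mu(i)\le R(i,i)\le2\alpha$, so $x_l\le2m^2$.

*One block.* Let $l<b$, and let $i\in I_l$ be small with $\mu(i)>0$. Since $R(i,j)\ge\bar f[i,j]$, position $i$ reaches stage $h+1$ by the end of $I_{l+1}$.

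While $i$ is in stage $h$, we have $\bar f[i,j]<2$. So $[i,j]$ contains no big position and does not extend beyond $I_{l+1}$. The load of $i$ is then at most $y_i+x_{l+1}$, where $y_i$ is the $\mu$-mass of the small positions after $i$ in $I_l$.

It follows that $\nu(i)\ge\mu(i)\varphi(y_i+x_{l+1})$. This also holds if $i$ is never in stage $h$, since then $\nu(i)=\mu(i)$. As $\varphi$ is nonincreasing,

$$\nu(\text{small positions of }I_l)\ge\int_{x_{l+1}}^{x_l+x_{l+1}}\varphi(z)\,dz.\tag{12}$$

Call $I_l$ *crowded* if $x_l>2A$. We use three cases.

1. If neither $I_l$ nor $I_{l+1}$ is crowded, the loads above are at most $4A$, so $\nu=\mu$ on $I_l$.
2. If $I_l$ is crowded and $I_{l+1}$ is not, the integral in (12) is at least $2A$.
3. If both are crowded, use $\varphi(z)\ge6/z$ for $z\ge6$, and $1+y\ge2\sqrt y$. The integral is at least

$$6\ln(1+x_l/x_{l+1})\ge4+3\ln(x_l/x_{l+1}).$$

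*Runs.* Group the blocks into maximal runs that are all crowded or all uncrowded.

In an uncrowded run $U$, case 1 applies to every block but the last. Apply the induction hypothesis once, to the union of those blocks, and apply (11) to the last block. By subadditivity,

$$\nu(U)\ge\bar f(U)-A-4.$$

In a crowded run $C$, add (11) over all blocks and case 3 over all blocks but the last. The logarithmic terms telescope, and their sum is at least $-6\ln m$ because $2<x_l\le2m^2$. Hence

$$\nu(C)\ge\bar f(C)-4-6\ln m\ge\bar f(C)-A+6.$$

If an uncrowded run follows $C$, case 2 adds a further $2A$.

Pair each crowded run with the uncrowded run that follows it, if there is one. The constants of a pair sum to $(-A+6+2A)+(-A-4)\ge0$. What is left is at most one initial uncrowded run, one final crowded run, and the remainder. These lose at most $(A+4)+(A-6)+2=2A$. By subadditivity, $\nu(I)\ge\bar f(I)-2A$. ∎

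## Appendix B: Analysis of the small-state sketch

We prove Theorem 5.1 and the upper bound of Corollary 6.4. Subadditivity of $f$ is not used before Section B.3. We may assume that $F>0$.

### B.1 Readings and clocks

We define the process for all positions, and show in Section B.2 that only a few need to be simulated.

Start an independent evaluator at each position $i$, and let $R(i,j)$ be its largest report up to time $j$. With probability at least $1-m^{-2}$, all readings satisfy (6). Fix such readings. Every stage then lies between $0$ and $h_1=\lceil(c+1)\log_2m\rceil$.

For each $0\le h\le h_1$, let *clock $h$* be an independent family of tokens with threshold $2^{-h}$. When position $i$ reaches stage $h$, its clock-$h$ tokens with marks below $2^{-h}\mu_h(i)$ *tick* and are discarded. Let $N_h(i,j)$ count the ticks of clock $h$ up to time $j$ that come from positions after $i$. We use the discounts

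$$d_h(i,j)=\varphi\big(N_h(i,j)/2\big).$$

This definition is not circular, because $\mu_h$ depends only on the clocks below $h$. Given those clocks, $N=N_h(i,j)$ is Poisson with mean $z=z_h(i,j)$.

The lower bound on $d_h$ in (6) holds if $N\le2\max\{z,4A\}$. The upper bound holds if $z\le16A$ or $N\ge z/2$. By (4), each fails with probability at most $e^{-4A/3}\le m^{-8}$. A union bound over $h,i,j$ shows that we have relaxed weights with probability $1-O(1/m)$.

Run Algorithm 2 on these weights with $K=\lceil16000\alpha A^2k\rceil$. Put $\Delta_h=A\theta_h$, and let $h_0$ be the largest $h$ with $\Delta_h<1$. We use only the holding families $h_0\le h\le h_1$. Families above $h_1$ have no permanent tokens, and families below $h_0$ are identified with family $h_0$.

With probability $1-O(1/m)$,

$$D_h\le\Delta_h\ \text{ for all keys and all }h,\qquad \Delta_{h^*}\le F/(100k).\tag{13}$$

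For $h_0\le h\le h_1$, the first claim follows from Lemma 4.1(a) and a union bound. It forces $D_{h_0}=0$, since positive values of $\bar f$ are at least $1$, and this covers $h<h_0$. For $h>h_1$, we have $D_h\le m^c\le\Delta_h$. The second claim follows from $\Delta_{h^*}<2A/\tau$ and Lemma 3.3. None of these events involves the hash function.

### B.2 Space

A token at position $i$ needs only its own evaluator and the clock tokens of later positions. While a pilot or holding token is stored, its key is cached, so those later positions are all observed. We therefore simulate the clocks of a key only while it is cached, and drop them on eviction.

Each stored token keeps its position, evaluator, reading, mark, weights, and $O(\log m)$ counters $N_h$. A weight is a reading times $O(\log m)$ fractions of the form $12/N$. So a token takes $O(s+\log^2m)$ bits. On each element we update the readings, then register ticks and permanent tokens, and then update the weights.

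For tokens that tick on arrival, we draw only their number. Of the permanent tokens of a family, we keep only the oldest. The pilot is needed only to determine $h^*$, so a mark is compared only with numbers $w/\theta_h$ or $w/2^h$ that do not depend on it. Using $O(\log m)$ significant bits for random numbers therefore changes the execution with probability $O(1/m)$.

The remaining tokens of clock $h$ or holding family $h$ are at positions in stages below $h$. By Lemma 3.2(a), these positions have total weight at most $20A2^h$. Given lower clocks that satisfy (6), the number of such tokens of a key is thus Poisson with mean at most $20A$. By (4), with probability $1-O(1/m)$ it is at most $40A$ for all keys, families, and times. So each cached key stores $O(\log^2m)$ tokens, apart from the at most $K$ pilot tokens overall.

Finally, fix relaxed weights and a pilot with $\tau_tW(t)\le2K$ for all $t$. The holding families then cache different keys independently. By (9), the expected number is $O(K\log m)$, and by (4) this bound holds at all times with probability $1-O(1/m)$. Multiplying these bounds gives the stated space.

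### B.3 Estimation

Let $f$ be subadditive, and assume (13). Fix a key and write $f=f(\sigma_x)$. Let $e_h$ be the final reading of the oldest permanent token of family $h$, divided by $\alpha$, or $0$ if there is none. With $c_h=\max_{h'\ge h}e_{h'}$, we have

$$(f-\Delta_h)/\alpha\le c_h\le f.$$

Reporting $c_{h^*}$ whenever it is positive proves part (b) of the theorem.

For part (a) we limit the increments, so that evaluator errors are not amplified. Set $\tilde c_{h^*}=c_{h^*}$, and

$$\tilde c_h=\min\{c_h,\ \tilde c_{h+1}+\Delta_{h+1}\}\qquad(h<h^*).$$

We claim that $\min\{c_h,f/\alpha\}\le\tilde c_h\le c_h$. Indeed, the claim for $h+1$ gives $\tilde c_{h+1}+\Delta_{h+1}\ge f/\alpha$, which implies it for $h$. Thus, as $h\to-\infty$, $\tilde c_h$ increases to a limit in $[f/\alpha,f]$.

Use (7) with $\tilde c$ in place of $c$. Its mean over $J_x$ is this limit. Its increments are at most $\min\{f,2\Delta_{h^*}2^{-j}\}$, so (8) bounds its variance by $98\Delta_{h^*}f\le fF/k$. Summing over the keys of $H$ proves Theorem 5.1. ∎

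### B.4 Functions with a small gap

We complete Corollary 6.4. The subadditive case is Theorem 5.1. In general, let $\gamma=\gamma_m(f)$, $\varepsilon\le1$, and $k=\gamma/\varepsilon^2$. If $k>m$, or if $m$ is below a suitable constant, we can afford an evaluator for every key.

Otherwise, build the sketch with $\alpha=2$ and assume (13). If $u_x\le\bar f(\sigma_x)/(2\Delta_{h^*})$, then $2^{-J_x}<2u_x$ gives $D_{h^*-J_x}<\bar f(\sigma_x)$. So $x$ has a permanent token and is cached.

In a second pass, use fresh evaluators to compute $\tilde f_x\in[f(\sigma_x),(1+\varepsilon)f(\sigma_x)]$ for the cached keys. For the analysis, define $\tilde f_x$ in the same way for all keys. Let $p_x=\min\{1,\tilde f_x/(4\gamma\Delta_{h^*})\}$. Since $\tilde f_x\le2\gamma\bar f(\sigma_x)$, every key with $u_x\le p_x$ is cached.

The sum of $\tilde f_x/p_x$ over these keys has mean $\sum_x\tilde f_x$ and variance at most $8\gamma\Delta_{h^*}F\le0.08\,\varepsilon^2F^2$. By Chebyshev's inequality, the error is at most $2\varepsilon F$ with probability at least $0.92-O(1/m)$. Rescaling $\varepsilon$ finishes the proof. ∎

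## Appendix C: The logarithmic lower bound

We prove Theorem 6.2. A cutting into repetition-free pieces can be restricted to an interval, and two cuttings can be concatenated. So $f_0$ satisfies (2), and Theorem 6.1 gives the upper bound.

Take a local rule that satisfies (10), and condition on its randomness fixed in advance. Let $p(\ell)$ be the probability that an uncached key, given $\ell$ independent uniform values, is cached after each of them. This is nonincreasing in $\ell$. Put $M=\lfloor m/2\rfloor$ and $P=\sum_{\ell=1}^Mp(\ell)$.

*Random histories.* Let $\beta_t$ be the probability that the key is cached after $t$ uniform values, and let $\beta$ be the average of $\beta_1,\dots,\beta_{2M}$. Splitting by the last time at which the key was uncached gives

$$\beta_t=\sum_{i=0}^{t-1}(1-\beta_i)\,p(t-i).$$

Sum over $t\le2M$ and keep the terms with $i<M$ and $t-i\le M$. This yields $2M\beta\ge P(M-2M\beta)$, so $\beta\ge\min\{1,P\}/4$.

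Cutting before each repeated value shows that a uniform history of length at most $m$ has $\mathsf E[f_0]\le1+\binom m2/m^2\le2$. Averaging over the randomness fixed in advance, (10) gives

$$\mathsf E[\min\{1,P\}]\le8\pi\tau.\tag{14}$$

*Histories with repetitions.* Let $L=\lfloor\frac12\log_2m\rfloor$, and choose $\ell$ uniformly from $\{1,2,4,\dots,2^{L-1}\}$. Let $\sigma=v_1v_1v_2v_2\cdots v_Lv_L$, where the $v_i$ are independent uniform histories of length $\ell$. Then $|\sigma|=2L\ell\le m$. Each $v_iv_i$ must contain a cut, so $f_0(\sigma)\ge L$. Yet any $\ell$ consecutive values are independent and uniform.

Condition again on the randomness fixed in advance. Given $\sigma$, the probability that the key is admitted at a given position and stays cached for $j$ values is at most the probability that a fresh run on those $j$ values stays cached throughout. For $j\le\ell$, the latter averages to $p(j)$.

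If the key is cached at the end, then either its last stay in the cache has length below $\ell$, or a stay of length at least $\ell$ began at one of the $2L\ell$ positions. This has probability at most $P+2L\ell\,p(\ell)$.

Since $p$ is nonincreasing, the sum of $\ell\,p(\ell)$ over the $L$ choices of $\ell$ is at most $2P$. Averaged over $\ell$, the probability is therefore at most $\min\{1,5P\}$. By (10) and (14), $1-e^{-\tau L}\le40\pi\tau$. Letting $\tau\to0$ gives $\pi\ge L/40$. ∎

## Appendix D: The space lower bound

We prove Theorem 6.3. Let $\rho$ be the Hellinger distance, with $\rho^2(P,P')=1-\sum_o\sqrt{P(o)P'(o)}$. It is a metric, and total variation distance is at most $\sqrt2\rho$.

We use three published facts. Here $\Pi_z$ is the transcript distribution of a private-coin blackboard protocol on input $z$.

- **(H1)** If $Z$ is a uniform bit and $\Pi\sim\Pi_Z$, then $I(Z;\Pi)\ge\rho^2(\Pi_0,\Pi_1)$, with information in bits [4].
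- **(H2)** For two parties with one bit each, $\rho(\Pi_{00},\Pi_{11})=\rho(\Pi_{01},\Pi_{10})$ [4].
- **(H3)** For $t$ parties with one bit each, $\rho^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})\le4\sum_i\rho^2(\Pi_{\mathbf 0},\Pi_{\mathbf e_i})$, where $\mathbf e_i$ is the $i$th unit vector [18].

**The streams.** Choose $\sigma=u_1\cdots u_t$ of length at most $m$, with nonempty pieces, such that $Y=f(\sigma)>0$ and $\sum_if(u_i)\le Y/\gamma$. Let

$$N_i=\min\{\lfloor Y/f(u_i)\rfloor,\ \lceil\gamma t\rceil\},$$

where $Y/0=\infty$. Then $1\le N_i\le m^2$ and $\sum_i1/N_i\le3/\gamma$.

Choose uniformly at random a key $x$ and key sets $U_1,\dots,U_t$ of sizes $N_i$ that all contain $x$ and are otherwise disjoint. The stream has $t$ phases. In phase $i$, each $y\in U_i$ has an *insert bit* and a *keep bit*. The first half of the phase appends $u_i$ to each key with insert bit $1$. The second half resets each key with keep bit $0$. Both halves go through $U_i$ in sorted order. The stream has length at most $2m^3$.

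For each $y\ne x$, a fair *selector* chooses one of its two bits to be uniform, and the other bit is $0$. So $y$ ends its phase with an empty history. The bits of $x$ in phase $i$ are $(z_i,1)$, where $z\in\{0,1\}^t$.

For $z=\mathbf 0$ the final total is $0$, and for $z=\mathbf 1$ it is $Y$. In both cases $F\le2Y$ by monotonicity. The algorithm therefore distinguishes the two cases with probability $2/3$.

**The protocol.** Let the algorithm use $S$ bits. The transcript lists its memory after every half-phase of every pass. Let $\omega$ consist of $x$, the sets, the selectors, and the algorithm's randomness. For fixed $\omega$, we have a $t$-party private-coin protocol in which party $i$ holds $z_i$ and generates phase $i$. The average total variation distance between $\Pi_{\mathbf 0}$ and $\Pi_{\mathbf 1}$ is at least $1/3$, so

$$\mathsf E_\omega[\rho^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})]\ge1/18.\tag{15}$$

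**One phase.** Fix $i$ and set $z_j=0$ for all $j\ne i$, so that $x$ occurs in no other phase. Let $\Pi^{ab}$ be the transcript distribution, given $\omega$, when $x$ has bits $(a,b)$ in phase $i$. Thus $\Pi^{01}=\Pi_{\mathbf 0}$ and $\Pi^{11}=\Pi_{\mathbf e_i}$.

Consider an auxiliary experiment in which $x$ also draws its phase-$i$ bits through a selector. Condition on $U_i$, the sets $U_j\setminus\{x\}$ for $j\ne i$, all selectors, and the algorithm's randomness. Then $x$ is uniform in $U_i$ and independent of the bits and the transcript.

The transcript has at most $2pS$ bits of information about the bits of phase $i$. To see this, apply the chain rule. The inputs of different half-phases remain independent given any prefix of the transcript, so only the $2p$ states written in phase $i$ contribute.

The keys of $U_i$ have independent bits, so the information about the bits of $x$ is at most $2pS/N_i$ on average. Averaging over the selector of $x$ and applying (H1) gives

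$$\mathsf E_\omega\big[\rho^2(\Pi^{00},\Pi^{10})+\rho^2(\Pi^{00},\Pi^{01})\big]\le4pS/N_i.$$

Now regard the first half of phase $i$ as one party and the rest of the stream as another. By (H2) and the triangle inequality,

$$\rho(\Pi^{01},\Pi^{11})\le\rho(\Pi^{01},\Pi^{00})+\rho(\Pi^{01},\Pi^{10})\le2\rho(\Pi^{00},\Pi^{01})+\rho(\Pi^{00},\Pi^{10}).$$

By the Cauchy–Schwarz inequality, $\mathsf E_\omega[\rho^2(\Pi_{\mathbf 0},\Pi_{\mathbf e_i})]\le20pS/N_i$.

Combining this with (H3) and (15), we obtain

$$\frac1{18}\le80pS\sum_i\frac1{N_i}\le\frac{240\,pS}{\gamma}.$$

Hence $S=\Omega(\gamma/p)$. ∎
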